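# Optimality of Value Aggregation: Littlestone Dimension Characterizes Agnostic Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value aggregation reduces imitation learning to online learning. We show that this reduction is optimal for every class of deterministic policies over finitely many actions, and that its rate can be attained by the last policy. If the class has Littlestone dimension $D$, the minimax excess error after $N$ episodes, in the worst case over horizons, is $\min\{1,\sqrt{D/N}\}$ up to logarithmic factors in $N$. The lower bound holds even if the learner sees the expert's action before every decision and may return any policy. The upper bound uses one label per episode and returns a single time-indexed policy, with no selection step and no stability condition. The same algorithm has error $O(1/N)$ on strongly convex problems, including those on which the usual iterates fail to converge. Finally, an arbitrarily small fixed misspecification raises the number of episodes needed to imitate a one-dimensional threshold from a constant to nearly linear in the horizon.

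## 1 INTRODUCTION

In imitation learning (IL), an agent learns to make sequential decisions by consulting an expert. The agent's actions determine the states on which it is evaluated, so a policy that predicts the expert well on one distribution may fail on its own. DAgger (Ross et al., 2011) and its generalization, value aggregation (Ross and Bagnell, 2014), handle this feedback by passing the learner's states to a no-regret online algorithm. The resulting error per step is the approximation error of the policy class plus the average regret, whatever the horizon $T$.

This guarantee has two drawbacks. First, it applies to some policy in the sequence, or to a random one, whereas the policy used in practice is the last. Cheng and Boots (2018) showed that the last policy converges when a stability constant $\theta$ is below one, and can diverge when $\theta>1$. Above this threshold, finding a stationary policy that is optimal on its own distribution is intractable in general (Anagnostides et al., 2026). The general remedy has been to return a mixture (Farina and Perdomo, 2026).

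Second, the reduction needs a class that is learnable against an adversary. This is a severe requirement, which even thresholds on the line violate. It also looks unnecessary, because the environment is fixed and the learner controls the states it visits. When the class contains the expert, it is unnecessary. Behavior cloning then needs a horizon-independent number of trajectories for finite classes (Foster et al., 2024), and finite VC dimension suffices in autoregressive generation (Joshi et al., 2025; Hanneke et al., 2026; Li, 2026). Misspecification and noise are known to make offline imitation harder (Rohatgi et al., 2025; Sriraman et al., 2026), and interactive upper bounds are known for finite classes (Li and Zhang, 2022, 2025). These results do not identify which classes can be imitated. Foster et al. (2024, Section 6.2) asked for a complexity measure that characterizes the sample complexity of IL for any policy class.

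We answer this question for interactive, agnostic IL with deterministic policy classes, uniformly over the horizon. The measure is the Littlestone dimension $D$. For every class over two actions, we prove

$$
c\,\min\Big\{1,\frac{\sqrt{D/N}}{\ln(2N)}\Big\}\;\le\;\text{minimax excess error after $N$ episodes}\;\le\; C\sqrt{D/N}.
$$

For any larger finite action set, the same holds with one more logarithmic factor. The lower bound is our main result (Section 5). It is a converse to the DAgger reduction: a class can be imitated agnostically at a horizon-independent cost only if it can be learned online. The upper bound is attained by the last policy of a simple variant of value aggregation, which needs no stability condition (Section 3). In Section 6, we show that online learnability remains necessary when the expert is almost in the class.

## 2 PROBLEM SETUP

Consider a Markov decision process with states $\mathbb S$, actions $\mathbb A$ and times $t=0,\dots,T-1$. A policy $\pi$ has expected total cost $J(\pi)$ and state distribution $d_{\pi|t}$ at time $t$. Let $\pi^*$ be the expert, with value functions $Q_{\pi^*|t}$ and $V_{\pi^*|t}$.

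A *decision rule* $x$ assigns an action distribution to each state. Its loss is the expert's disadvantage function,

$$
f(x;s,t)=\mathbb E_{a\sim x(s)}\big[Q_{\pi^*|t}(s,a)-V_{\pi^*|t}(s)\big].
$$

For a sequence of rules $\pi=(\pi_0,\dots,\pi_{T-1})$, define

$$
F(\pi',\pi)=\frac1T\sum_{t=0}^{T-1}\mathbb E_{s\sim d_{\pi'|t}}\,f(\pi_t;s,t).
$$

We identify a rule $x$ with the stationary policy $(x,\dots,x)$. The performance difference lemma (Kakade and Langford, 2002) gives

$$
J(\pi)=J(\pi^*)+T\,F(\pi,\pi).
$$

We call $F(\pi,\pi)$ the *error* of $\pi$. For a history-dependent policy, we take this identity as the definition of the error.

## 3 FORWARD VALUE AGGREGATION

In this section, rules are parametrized by a convex set $\mathcal X$, and $f(\cdot;s,t)$ is convex.

### 3.1 Motivation

Take $T=2$, $s_0=0$ and $s_1=2g(a_0)$ for a map $g:\mathcal X\to\mathcal X$. Both steps cost $\frac12\|a_t-s_t\|^2$. The expert plays $a_t=s_t$, and the rule $x$ always plays $x$. Then

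$$
F(x,x)-\min_y F(x,y)=\tfrac12\|x-g(x)\|^2 .
$$

A stationary policy is therefore optimal on its own distribution exactly when it is a fixed point of $g$. The constant $\theta$ of Cheng and Boots (2018) is the Lipschitz constant of $g$, and the hard instances of Anagnostides et al. (2026) have this form.

The fixed-point problem arises because a correction made for step 1 also changes step 0. Forward training (Ross and Bagnell, 2010) avoids this by freezing earlier steps, but it solves $T$ separate learning problems. We keep the freezing and use one online learner for the whole horizon.

### 3.2 Algorithm and Performance

Choose positive weights $\lambda_1,\dots,\lambda_N$ that sum to one. Split the real interval $[0,T)$ into consecutive windows $I_n$ of length $T\lambda_n$. Let $\omega_{n,t}$ be the length of $I_n\cap[t,t+1)$. An online learner will produce rules $x_1,\dots,x_N$, and the last policy is

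$$
\hat\pi_t=\sum_{n=1}^N\omega_{n,t}\,x_n,\qquad t=0,\dots,T-1 .
$$

**Forward value aggregation.** In round $n=1,\dots,N$:

1. Receive $x_n$ from the online learner.
2. Draw a uniform point of $I_n$, and let $t_n$ be its integer part.
3. Run $\hat\pi_0,\dots,\hat\pi_{t_n-1}$ in a new episode, reaching a state $s^n$.
4. Query the expert at $s^n$, and pass the loss $g_n=f(\cdot;s^n,t_n)$ to the online learner.

Step 3 uses only $x_1,\dots,x_n$, because $[0,t_n)\subseteq I_1\cup\dots\cup I_n$. Both $N<T$ and $N\ge T$ are allowed.

**Lemma 1.** *Let $f_n$ be the expectation of $g_n$ given the earlier rounds and $x_n$. On every run and for every $x\in\mathcal X$,*

$$
F(\hat\pi,\hat\pi)-F(\hat\pi,x)\le\sum_{n=1}^N\lambda_n\big(f_n(x_n)-f_n(x)\big).
$$

*Proof.* If $\omega_{n,t}>0$, then $d_{\hat\pi|t}$ is determined by $x_1,\dots,x_n$. Hence

$$
\lambda_nf_n(x)=\frac1T\sum_t\omega_{n,t}\,\mathbb E_{s\sim d_{\hat\pi|t}}f(x;s,t).
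$$

Since $\sum_n\omega_{n,t}=1$, summing over $n$ gives $\sum_n\lambda_nf_n(x)=F(\hat\pi,x)$. Convexity gives $f(\hat\pi_t;s,t)\le\sum_n\omega_{n,t}f(x_n;s,t)$, so $F(\hat\pi,\hat\pi)\le\sum_n\lambda_nf_n(x_n)$. ∎

The right side is the regret that Ross et al. (2011) and Farina and Perdomo (2026) use to control a mixture of policies. Here it controls one policy on its own distribution.

**Theorem 1.** *Let $\mathcal X$ be a closed convex subset of a Euclidean space. Suppose each $f(\cdot;s,t)$ is $\alpha$-strongly convex, with gradient norm at most $G$ on $\mathcal X$. Take $\lambda_n\propto n$ and*

$$
x_{n+1}=\mathrm{Proj}_{\mathcal X}\Big(x_n-\frac{4}{\alpha(n+1)}\nabla g_n(x_n)\Big).
$$

*For any dynamics and horizon, with probability at least $1-\delta$,*

$$
F(\hat\pi,\hat\pi)\le\min_{x\in\mathcal X}F(\hat\pi,x)+\frac{G^2\,\big(40+4\ln(1/\delta)\big)}{\alpha(N+1)} .
$$

The proof is in Appendix A. The stochastic bound of Cheng and Boots (2018) makes the same assumptions on $f$. For $\theta>0$, it vanishes only if $\theta<1$ and the batch sizes grow. Theorem 1 uses one sample per round and assumes no continuity of the dynamics. In exchange, $\hat\pi$ depends on time, and the approximation error is measured on the distribution of this time-indexed policy.

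## 4 IS ONLINE LEARNING NECESSARY?

Lemma 1 still relies on an online learner. We now ask whether some other method could do without one.

**A Motivating Example.** Let the policies threshold a real feature of the state. This class has VC dimension one, yet every online learner suffers linear regret on it.

Suppose the expert is itself a threshold, and fit any threshold to $N$ expert trajectories. The fit reproduces a fresh expert trajectory unless that trajectory alone, among all $N+1$, comes closest to the true threshold from the left or from the right. By exchangeability, the expected error is at most $2/(N+1)$ for every $T$.

One might expect a similar conclusion without realizability. The adversary of online learning performs a binary search, and simply building this search into the environment gives no lower bound. One episode of following the expert reveals the entire search path. Moreover, the agent can leave the path by one deliberate mistake, after which all labels are equal and easy to predict.

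A lower bound therefore needs a fixed environment with two properties. It must keep presenting questions that the agent cannot answer, even when the agent tries to avoid them. It must also reveal little in a fully labeled episode. We construct such an environment for every policy class.

## 5 THEORETICAL ANALYSIS

From now on, $\mathbb A=\mathbb Z_A$ with $A\ge2$, and $\Pi$ is a class of at least two functions from a feature set $\mathcal U$ to $\mathbb A$. The constants $c,C>0$ depend only on $A$.

### 5.1 Classical Results

Consider a complete binary tree whose internal nodes carry features, and in which the two edges leaving each node carry different actions. Each edge is thus an *example* $(u,a)$. The tree is *shattered* if, for each root-to-leaf path, some $h\in\Pi$ agrees with all examples on the path. The *Littlestone dimension* $D\in\{1,2,\dots,\infty\}$ is the supremum of the depths of shattered trees (Littlestone, 1988).

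An online learner chooses $x_n:\mathcal U\to\Delta(\mathbb A)$ and then receives an example $(u_n,y_n)$. It has regret $\mathrm{Reg}_N$ if, on every sequence,

$$
\sup_{h\in\Pi}\sum_{n=1}^N\mathbf 1\{h(u_n)=y_n\}-\sum_{n=1}^Nx_n(y_n\mid u_n)\le \mathrm{Reg}_N .
$$

We use three published facts.

- **(F1)** For $A=2$, some learner has $\mathrm{Reg}_N=O(\sqrt{DN})$ (Alon et al., 2021).
- **(F2)** For every $A$, some learner has $\mathrm{Reg}_N=O(\sqrt{DN\ln(AN)})$ (Daniely et al., 2015).
- **(F3)** If $A=2$ and $D=\infty$, then for every $n$ there are $u_1,\dots,u_n\in\mathcal U$ and $h_1,\dots,h_n\in\Pi$ with $h_j(u_i)=\mathbf 1\{i\le j\}$. This is due to Shelah; see Alon et al. (2019).

### 5.2 The Minimax Problem

A *problem* $\mathcal M$ consists of a finite Markov decision process, a feature map $\phi:\mathbb S\to\mathcal U$, and a deterministic expert $\pi^*:\mathbb S\to\mathbb A$. A function $h\in\Pi$ acts by $s\mapsto h(\phi(s))$. The cost is $\mathbf 1\{a\ne\pi^*(s)\}$. Thus $J(\pi^*)=0$, and the error of a policy is its expected fraction of disagreements with the expert. For any other cost with disadvantages at most $\mu$, the performance gap is at most $\mu T$ times this fraction.

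Call a policy *feature-based* if its action distribution depends only on $(t,\phi(s_t))$. Define the approximation error

$$
\epsilon(\mathcal M)=\inf_{h\in\Pi}\ \sup_{\pi'\text{ feature-based}}F(\pi',h).
$$

This is at least the approximation error along any sequence of policies from $\Pi$, which is the benchmark of Cheng and Boots (2018). A lower bound against $\epsilon(\mathcal M)$ therefore holds against their benchmark too.

A *learner* knows $\Pi$, $\mathbb S$, $\phi$ and $T$, but neither the dynamics nor the expert. It runs $N$ episodes adaptively. At every step it sees the full state and the expert's action before choosing its own. It then returns any policy $\hat\pi$, possibly randomized and history-dependent, which must act without the expert. Computation is unrestricted. The minimax excess error is

$$
\mathcal E_{N,T}(\Pi)=\inf_{\text{learners}}\ \sup_{\mathcal M\text{ of horizon }T}\ \mathbb E\big[F(\hat\pi,\hat\pi)-\epsilon(\mathcal M)\big].
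$$

### 5.3 Optimality of the Last Policy

**Theorem 2.** *Run forward value aggregation with equal windows and an online learner of regret $\mathrm{Reg}_N$. With probability at least $1-\delta$,*

$$
F(\hat\pi,\hat\pi)-\inf_{h\in\Pi}F(\hat\pi,h)\le(A+1)\Big(\frac{\mathrm{Reg}_N}{N}+\sqrt{\frac{\ln(2/\delta)}{2N}}\Big).
$$

*The expectation of the left side is at most $(A+1)\mathrm{Reg}_N/N$.*

The proof is in Appendix A. The policy $\hat\pi$ is feature-based, so $\inf_hF(\hat\pi,h)\le\epsilon(\mathcal M)$. Our main result is the converse.

**Theorem 3.** *For every class $\Pi$ and all $N,T\ge1$,*

$$
\mathcal E_{N,T}(\Pi)\ge c\,\min\Big\{1,\ \frac1{\ln(2NT)}\sqrt{\frac{\min\{D,T\}}{N}}\Big\}.
$$

**Corollary 1.** *For every class $\Pi$,*

$$
c\,\min\Big\{1,\frac{\sqrt{D/N}}{\ln(2N)}\Big\}\le\sup_T\mathcal E_{N,T}(\Pi)\le C\sqrt{\frac{D\ln(2N)}N}.
$$

*For $A=2$, the logarithm on the right can be removed. In particular, the excess error tends to zero uniformly in the horizon if and only if $D<\infty$.*

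*Proof.* The upper bound follows from Theorem 2, (F1) and (F2). For the lower bound, take $T=\min\{D,N^2\}$ in Theorem 3. Then $\ln(2NT)\le3\ln(2N)$. If $D>N^2$, use the fact that $\sqrt N/\ln(2N)$ is bounded away from zero. ∎

Thus, in the worst case over horizons, labeling whole episodes improves on one label per episode by at most logarithmic factors.

For two actions and bounded VC dimension, we also obtain the rate at each horizon. Forward training with empirical risk minimization on $\lfloor N/T\rfloor$ samples per step has excess error $O(\sqrt{\mathrm{VC}\cdot T/N})$. Together with Theorems 2 and 3, this shows that $\mathcal E_{N,T}$ is $\min\{1,\sqrt{\min\{D,T\}/N}\}$ up to a factor $O(\ln(2NT))$.

### 5.4 Proof of Theorem 3

The environment is a sequence of $K$ levels, each with an $m$-bit password. An agent that answers well at a level is moved to the next one, whether or not it wants to be. It therefore ends up at a level where it answers badly. Noise in the expert's actions ensures that each password takes many episodes to learn.

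Set

$$
m=\lceil 8\log_2(10^4ANT)\rceil,\qquad \ell=36m,\qquad L=1800m,
$$

$$
K=\Big\lfloor\frac{\min\{D,T\}}{100\,\ell L}\Big\rfloor,\qquad B=\Big\lfloor\frac T{2\ell L}\Big\rfloor .
$$

We treat $K=0$ at the end. For $K\ge1$, we have

$$
D\ge1+Km(\ell+1),\qquad B\ge50K,\qquad 2^m>L,\qquad \tau:=\frac{2\ell LB}T\in[\tfrac12,1].
$$

#### Step 1: Hidden variables

In a *hidden-variable problem*, a variable $H$ from a finite set is drawn independently at the start of each episode. It is not part of the observed state, but it may affect the expert and the transitions. We define $F$ and $\epsilon$ by averaging over $H$. It suffices to construct problems of this kind.

**Lemma 2.** *Fix a prior on finitely many hidden-variable problems with common $\mathbb S$ and $\phi$, and let $\delta>0$. There is a jointly distributed ordinary problem $\mathcal M$ with the following properties.*

1. *With probability at least $1-\delta$, the two approximation errors differ by at most $\delta$.*
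2. *Every learner for $\mathcal M$ gives a learner for the hidden-variable problem whose expected error differs by at most $\delta$.*

*Proof.* Append to the state a tag $z$, drawn uniformly from $\{1,\dots,Z\}$ at the start of each episode. The feature map ignores the tag. Draw a problem from the prior, and then draw independent copies $H(1),\dots,H(Z)$ of its hidden variable once and for all. Use $H(z)$ in episodes with tag $z$. This is a fully observed problem with a deterministic expert.

For feature-based $\pi'$, the value $F(\pi',h)$ is the average of a $[0,1]$-valued function of $H$. The new problem replaces the law of $H$ by the empirical law of $H(1),\dots,H(Z)$. Hence $\epsilon$ changes by at most the total variation distance between these laws, which tends to zero in probability as $Z\to\infty$.

A learner for the hidden-variable problem can generate the tags itself. The two experiments can be coupled to agree unless two tags coincide among the $N$ training episodes and the test episode. This has probability at most $(N+1)^2/Z$. Take $Z$ large. ∎

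#### Step 2: Certificates

Write $w\in\{0,1\}^{Km}$ as a sequence of passwords $w^1,\dots,w^K\in\{0,1\}^m$. Let $\mathcal V$ be the set of nonempty binary strings of length at most $m$. We write $v\preceq y$ if $v$ is a prefix of $y$.

A shattered tree says nothing about a function's values away from its own path. The next lemma supplies the control we need.

**Lemma 3.** *There are an example $(u_\circ,a_\circ)$, functions $h_w\in\Pi$, and a list $C_v$ of $\ell$ examples for each nonempty string $v$ of length at most $Km$, such that:*

1. *Every $h_w$ agrees with $(u_\circ,a_\circ)$, and with all of $C_v$ whenever $v\preceq w$.*
2. *All but a fraction $2T\,2^{-m}$ of the strings $w$ are **good**: for every $k\le K$ and every $v\in\mathcal V$ with $v\not\preceq w^k$, the function $h_w$ agrees with at most $2\ell/3$ examples of $C_{w^1\cdots w^{k-1}v}$.*

*Proof.* Take a shattered tree of depth $1+Km(\ell+1)$, and fix a consistent function for each leaf. Let $(u_\circ,a_\circ)$ be an edge at the root, and let $\nu(\varnothing)$ be its lower endpoint.

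Given the node $\nu(v)$ and a bit $b$, move to child $b$ of $\nu(v)$ and then take $\ell$ further steps downward using fresh fair coins. Let $\nu(vb)$ be the endpoint, and let $C_{vb}$ list the examples on these $\ell$ random edges. Let $h_w$ be the function at the leaf $\nu(w)$. Property 1 holds by construction.

Fix $w$ and a string $v'\not\preceq w$. Condition on all coins except those used for $C_{v'}$. This fixes $h_w$ and the starting node of the walk. At each step, $h_w$ agrees with at most one of the two available edges. By the Azuma–Hoeffding inequality, it agrees with more than $2\ell/3$ examples with probability at most $e^{-\ell/18}=e^{-2m}$.

A union bound shows that $w$ fails to be good with probability at most $K2^{m+1}e^{-2m}\le2T\,2^{-m}$. Averaging over $w$, some choice of coins satisfies property 2. ∎

We call the lists $C_v$ *certificates*. They are now fixed and may be known to the learner.

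#### Step 3: Decoding a password from the agent's answers

Suppose the agent is shown the features of the certificate for $v\in\mathcal V$ at its current level. Its *score* $\sigma\in[0,1]$ is the fraction on which it plays the listed action. Define its *deficit* relative to a candidate password $y\in\{0,1\}^m$ by

$$
\rho_y(v,\sigma)=\begin{cases}1-\sigma,& v\preceq y,\\[2pt] \frac12\big(\sigma-\frac23\big),& v\not\preceq y.\end{cases}
$$

Deficits lie in $[-\frac13,1]$. If $w$ is good, then $h_w$ has deficit at most zero relative to the true password.

The following lemma adapts the weighting method for searching with lies (Rivest et al., 1980).

**Lemma 4.** *There is a deterministic procedure that adaptively chooses $v_1,\dots,v_L\in\mathcal V$, receives an arbitrary score $\sigma_i\in[0,1]$ after each choice, and outputs a list of at most $L$ passwords. Every password $y$ outside the list satisfies*

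$$
\sum_{i=1}^L\rho_y(v_i,\sigma_i)\ge L/72 .
$$

*Proof.* Give each password weight one. At step $i$ there are two cases.

(a) Some password has more than a third of the total weight. Put one such password on the list, set its weight to zero, and choose $v_i=0$.

(b) Otherwise, descend the tree of prefixes, always taking the heavier child. Let $v_i$ be the first prefix whose share $p$ of the total weight is at most $2/3$. Then $p\in[1/3,2/3]$.

After receiving $\sigma_i$, multiply the weight of each $y$ by $\exp(-\rho_y(v_i,\sigma_i)/36)$. The total weight stays positive because $L<2^m$.

In case (b), the weighted mean deficit is $p(1-\sigma_i)+\frac{1-p}2(\sigma_i-\frac23)$. This is affine in $\sigma_i$. It is at least $1/9$ at $\sigma_i=0$ and at least $1/18$ at $\sigma_i=1$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the total weight is multiplied by at most

$$
1-\frac1{36\cdot18}+\frac1{36^2}=1-\frac1{1296}.
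$$

In case (a), it is multiplied by at most $\frac23e^{1/108}$, which is smaller.

The final weight of an unlisted $y$ is therefore at most $2^me^{-L/1296}$. Taking logarithms gives $\sum_i\rho_y(v_i,\sigma_i)\ge L/36-36m\ln2\ge L/72$. ∎

#### Step 4: The environment

Draw $w$ uniformly. Each episode starts at level 1.

A *probe* of $v\in\mathcal V$ at level $k$ lasts $2\ell$ steps. Its first half shows the features of $C_{w^1\cdots w^{k-1}v}$ and determines the agent's score. Its second half shows $u_\circ$ at every step.

A *block* consists of $L$ probes, chosen by a fresh run of the procedure in Lemma 4. If the resulting list contains $w^k$, the agent *passes* to level $k+1$. Otherwise, it starts another block at level $k$. Passing level $K$ is called *escaping*. After an escape, or after $B$ blocks, the episode is *idle*: all remaining steps show $u_\circ$, and the expert plays $a_\circ$.

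The state records the time, the past actions, and the passwords passed in this episode together with the times of passing. This makes the process Markov, with a finite state space and a feature map that do not depend on $w$.

The deficit of a probe will always be taken relative to the true password of its level. An episode that does not escape has fewer than $K$ passing blocks. By Lemma 4, the deficits of its $BL$ probes satisfy

$$
\sum\rho\ \ge\ (B-K)\frac L{72}-K\frac L3\ \ge\ \frac{BL}{144}. \tag{1}
$$

This holds for every sequence of actions.

#### Step 5: The expert

Let $r=\lfloor N/K\rfloor+1$ and $\gamma=1/(6A\sqrt r)$. Define $\gamma'\in[\gamma,4\gamma/3]$ by

$$
\gamma'\Big(1-\frac1A\Big)=\gamma\Big(1-\frac1A\Big)+\frac\gamma2\Big(\frac23-\frac1A\Big). \tag{2}
$$

For $b\in\{-\gamma/2,0,\gamma,\gamma'\}$, let $P_b$ be the distribution on $\mathbb Z_A$ given by

$$
P_b(j)=\frac{1-b}A+b\,\mathbf 1\{j=0\}.
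$$

Each of these probabilities is at least $1/(2A)$.

The hidden variable of an episode consists of independent pairs, one for each $k\le K$ and $v\in\mathcal V$:

$$
(\xi_{k,v},\zeta_{k,v})\sim\begin{cases}P_\gamma\times P_0,& v\preceq w^k,\\ P_{-\gamma/2}\times P_{\gamma'},& v\not\preceq w^k.\end{cases}
$$

In the first half of a probe of $v$ at level $k$, the expert plays the listed action plus $\xi_{k,v}$. In the second half, it plays $a_\circ+\zeta_{k,v}$. The same symbols are used throughout the episode, so repeating a probe does not average out the noise. The second half serves to equalize the error bound for $h_w$ across the two kinds of probe.

**Lemma 5.** *Let $\epsilon_0=(1-\frac1A)(1-\frac\gamma2)$. If $w$ is good, the approximation error is at most $\tau\epsilon_0$. For every $w$, any policy $\pi$ that acts without the expert satisfies*

$$
F(\pi,\pi)\ge\tau\epsilon_0+\frac\gamma{576}-\Pr(\pi\text{ escapes}).
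$$

*Proof.* Given $w$, the trajectory of such a policy is independent of the hidden variable. Condition on the trajectory and consider one probe, whose symbols have law $P_b\times P_{b'}$. Suppose a sequence of answers has score $\sigma$ and equals $a_\circ$ on a fraction $\sigma'$ of the second half. Its expected fraction of agreements with the expert is

$$
\frac1A+\frac b2\Big(\sigma-\frac1A\Big)+\frac{b'}2\Big(\sigma'-\frac1A\Big).
$$

Substitute $(b,b')=(\gamma,0)$ or $(-\gamma/2,\gamma')$, and use (2). In both cases, the expected fraction of disagreements is at least $\epsilon_0+\gamma\rho/2$, with equality when $\sigma'=1$.

For good $w$, the answers of $h_w$ have $\sigma'=1$ and $\rho\le0$ on every probe. They are also correct on idle steps. Probes occupy at most a fraction $\tau$ of any episode, so $F(\pi',h_w)\le\tau\epsilon_0$ for all feature-based $\pi'$.

By (1), the conditional error of $\pi$ on a trajectory that does not escape is at least $\tau(\epsilon_0+\gamma/288)$. This number is at most one, and $\tau\ge1/2$. The second claim follows. ∎

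#### Step 6: Passwords are learned slowly

Regard one run of the returned policy as episode $N+1$.

**Lemma 6.** *For any learner, the probability that some episode among the $N+1$ escapes is at most $K\sqrt{2NT}\,2^{-m/4}$.*

*Proof.* Let $n_k$ be the first episode to reach level $k$, and let $n_{K+1}$ be the first to escape. If an escape occurs, then $\sum_{k=1}^K(n_{k+1}-n_k)\le N$. Hence, for some $k$, the following event $E_k$ occurs: level $k$ is passed in one of the episodes $n_k,\dots,n_k+r-1$.

Fix $k$. Given $w$, the symbols of level $k$ are i.i.d. across episodes, and none is read before episode $n_k$. We may therefore supply them from an i.i.d. sequence $X_1,X_2,\dots$, using $X_j$ in episode $n_k+j-1$. Condition on the learner's randomness, the other passwords, and the symbols of the other levels. These are independent of $(w^k,X_1,X_2,\dots)$.

Consider a modified run in which level $k$ can never be passed. It agrees with the real run until level $k$ is first passed, and it depends on $w^k$ only through the $X_j$. Let $\Lambda$ be the union of its lists at level $k$ in episodes $n_k,\dots,\min\{n_k+r-1,N+1\}$. If level $k$ is never reached, let $\Lambda$ be empty. Then $\Lambda$ is a function of $X=(X_1,\dots,X_r)$, it has at most $2NT$ elements, and $E_k$ implies $w^k\in\Lambda$.

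Let $Q_y$ be the law of $X$ when $w^k=y$. Let $Q$ be the law under which every pair is drawn from $P_{-\gamma/2}\times P_{\gamma'}$. These product laws differ in exactly $rm$ pairs. Since all probabilities are at least $1/(2A)$, we have $\chi^2(P_b\|P_{b'})\le2A(b-b')^2$. Therefore

$$
\mathbb E_Q\Big[\Big(\frac{dQ_y}{dQ}\Big)^2\Big]\le\exp\Big(2Arm\gamma^2\Big(\frac94+\frac{16}9\Big)\Big)\le e^{9Arm\gamma^2}\le2^{m/2}.
$$

With $y$ uniform, the Cauchy–Schwarz inequality gives

$$
\Pr(E_k)\le\mathbb E_{y}\,\mathbb E_{Q}\Big[\mathbf 1\{y\in\Lambda(X)\}\frac{dQ_y}{dQ}\Big]\le\sqrt{2NT\,2^{-m}}\;2^{m/4}.
$$

Sum over $k$. ∎

#### Completing the proof

Suppose $K\ge1$. By Lemmas 3, 5 and 6, every learner has expected excess error at least

$$
\frac\gamma{576}-K\sqrt{2NT}\,2^{-m/4}-2T\,2^{-m}\ \ge\ \frac\gamma{600}.
$$

The inequality uses $K\le T$, $2^{-m/4}\le(10^4ANT)^{-2}$ and $\gamma\ge1/(9A\sqrt N)$. Lemma 2 transfers the bound to ordinary problems with arbitrarily small loss. Finally,

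$$
\gamma\ge\frac1{9A}\min\Big\{1,\sqrt{\frac KN}\Big\},\qquad K\ge\frac{\min\{D,T\}}{200\,\ell L},\qquad \ell L\le C\ln^2(2NT),
$$

which gives the theorem.

Suppose $K=0$. Then $\min\{D,T\}\le C\ln^2(2NT)$, so a lower bound of $c/\sqrt N$ suffices. Choose a feature $u$ at which two members of $\Pi$ take different actions. Select one of these two actions uniformly and call it correct. Every state shows $u$. Throughout an episode the expert plays a single hidden action, which is the correct one with probability $\frac12+\kappa$ and the other one otherwise. Set $\kappa=1/(8\sqrt N)$.

The approximation error is $\frac12-\kappa$. The Kullback–Leibler divergence between the two laws of the training data is at most $11N\kappa^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. At each step, the returned policy therefore misses the correct action with probability at least $1/4$. A miss adds at least $2\kappa$ to its expected cost, so the excess error is at least $\kappa/2$. Apply Lemma 2 again. ∎

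## 6 NEARLY REALIZABLE EXPERTS

The expert in Section 5.4 is far from every member of $\Pi$. One might hope that online learnability is unnecessary if the approximation error is small, or if any constant multiple of it is acceptable. The next theorem rules out both possibilities.

It also bounds the number of rounds of aggregation. Say that a learner uses $R$ *batches* if its $N$ episodes form $R$ consecutive groups, and each episode may use only its own past and the earlier groups. The case $R=N$ is unrestricted.

**Theorem 4.** *Let $A=2$, $D=\infty$ and $\eta\in(0,1)$. Suppose a learner uses $N$ episodes in $R\ge1$ batches, where*

$$
R\le \frac{c\,\eta\, T}{\ln^2(2NT)} .
$$

*Then there is a problem $\mathcal M$ of horizon $T$ with $\epsilon(\mathcal M)\le\eta$ and $\mathbb E\,F(\hat\pi,\hat\pi)\ge1/1200$.*

*Proof.* Use the parameters and environment of Section 5.4. Let $q=\lceil1/\eta\rceil$. For $c$ small enough, the hypothesis gives $K\ge(R+1)q$.

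By (F3), we can take the tree in Lemma 3 to be a binary search tree over thresholds. The thresholds below any node agree on every feature outside that node's subtree. Consequently, the values of $h_w$ on the features of levels $1,\dots,k$ are determined by $w^1,\dots,w^k$.

The hidden variable is now a uniform pair $(j,o)\in\mathbb Z_q\times\mathbb Z_2$. Level $k$ is *dark* in an episode if $k\equiv j\pmod q$. The expert plays $o$ on dark levels and follows $h_w$ elsewhere. A policy acting without the expert has a trajectory independent of $(j,o)$. Thus the approximation error is at most $1/(2q)\le\eta/2$.

Treat the test episode as batch $R+1$. Call a pass *lucky* if its level is dark in that episode and was not reached in any earlier batch. Any $q$ consecutive levels include a dark one. Without lucky passes, the highest level reached therefore grows by at most $q$ per batch, and no episode escapes.

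Fix an episode and a level $k$. Simulate the earlier batches, and abort if they reach level $k$. Then simulate the fixed episode with level $k$ made impassable, and abort if it reaches level $k$ while that level is not dark. This simulation does not use $w^k$. It lists at most $T$ candidates at level $k$, and a lucky pass requires $w^k$ to be among them. A union bound over episodes and levels shows that an escape has probability at most $(N+1)KT\,2^{-m}$.

Suppose $w$ is good and the test episode does not escape. The deficit of a probe is at most the fraction of its certificate on which the agent disagrees with $h_w$. By (1), there are at least $\ell BL/144\ge T/576$ such disagreements. Given $w$ and the trajectory, each is a disagreement with the expert with probability $1-1/(2q)\ge1/2$.

The probability of an escape or of a string $w$ that is not good is below $10^{-6}$. Hence the expected error is at least $(1-10^{-6})/1152$. Apply Lemma 2, whose simulation preserves the batches, with $\delta=\min\{\eta/2,10^{-6}\}$. After discarding the problems with $\epsilon(\mathcal M)>\eta$, some remaining problem has expected error at least $1/1200$. ∎

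The class can also be made accurate on the expert's own distribution. Add an initial step at which the expert plays an independent hidden bit, and let the episode become idle if the agent matches it. Then $F(\pi^*,h_w)\le1/T$, and the approximation error grows by at most $1/T$. The returned policy enters the levels with probability $1/2$, so its error remains bounded below by a constant.

For thresholds, compare Theorem 4 with Section 4. A realizable expert can be imitated to any fixed accuracy from a constant number of trajectories. For any fixed $\eta>0$, reaching error below $1/1200$ requires $\Omega(T/\log^2T)$ trajectories. It also requires that many batches whenever the total number of trajectories is polynomial in $T$.

## 7 CONCLUSION

Uniformly over horizons, agnostic imitation learning has the same statistical complexity as online learning, up to logarithmic factors, for every deterministic policy class over a fixed finite action set. The reduction behind DAgger and value aggregation is therefore essentially optimal. Its guarantee can be obtained from the last policy, without a stability condition, by committing the policy one time window after another.

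Our last policy depends on time, and Section 3.1 explains the obstacle to a stationary policy with the same guarantee. The lower bounds use unknown dynamics and states that contain more information than the features read by $\Pi$. It remains open to remove the logarithmic gap, to find the sharp dependence on the number of actions, and to characterize classes of stochastic or continuous-action policies.

## Appendix

## A Proofs

### A.1 Proof of Theorem 1

We use the linear weights of Lacoste-Julien et al. (2012) and an auxiliary sequence in the style of Nemirovski et al. (2009).

Suppose $\|p_n\|\le G'$ and $z_{n+1}=\mathrm{Proj}_{\mathcal X}\big(z_n-\frac4{\alpha(n+1)}p_n\big)$. For every $x\in\mathcal X$, nonexpansiveness of the projection gives

$$
n\Big(\langle p_n,z_n-x\rangle-\frac\alpha4\|z_n-x\|^2\Big)\le\frac\alpha8\Big(n(n-1)\|z_n-x\|^2-n(n+1)\|z_{n+1}-x\|^2\Big)+\frac{2G'^2}\alpha .
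$$

The right side telescopes, so

$$
\sum_{n=1}^Nn\Big(\langle p_n,z_n-x\rangle-\frac\alpha4\|z_n-x\|^2\Big)\le\frac{2NG'^2}\alpha . \tag{3}
$$

Let $e_n=\mathbb E[\nabla g_n(x_n)\mid\text{past}]-\nabla g_n(x_n)$, and define

$$
q_n(x)=\langle e_n,x-x_n\rangle+\frac\alpha4\|x-x_n\|^2 .
$$

Strong convexity gives

$$
f_n(x_n)-f_n(x)\le\langle\nabla g_n(x_n),x_n-x\rangle-\frac\alpha4\|x_n-x\|^2-q_n(x).
$$

The assumptions imply that $\mathcal X$ has diameter at most $2G/\alpha$. Hence $q_n$ is $(\alpha/2)$-strongly convex, with gradient norm at most $3G$. Let $z_1=x_1$, and let $z_n$ follow the recursion above with $p_n=\nabla q_n(z_n)$. Apply (3) to the sequence $x_n$ with $G'=G$, and to the sequence $z_n$ with $G'=3G$. Simultaneously for all $x$,

$$
\sum_{n=1}^Nn\big(f_n(x_n)-f_n(x)\big)\le\frac{20NG^2}\alpha-\sum_{n=1}^Nn\,q_n(z_n).
$$

The points $x_n$ and $z_n$ are determined before round $n$. Given the past, $\langle e_n,x_n-z_n\rangle$ has mean zero and lies in an interval of length $2G\|x_n-z_n\|$. With $\beta=\alpha/(2NG^2)$, Hoeffding's lemma gives

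$$
\mathbb E\big[e^{-\beta nq_n(z_n)}\mid\text{past}\big]\le\exp\Big(\Big(\frac{\beta^2n^2G^2}2-\frac{\beta n\alpha}4\Big)\|x_n-z_n\|^2\Big)\le1 .
$$

By Markov's inequality, $-\sum_nnq_n(z_n)\le2NG^2\ln(1/\delta)/\alpha$ with probability at least $1-\delta$. Divide by $N(N+1)/2$ and apply Lemma 1. ∎

### A.2 Proof of Theorem 2

Here $\mathcal X$ is the set of maps $\mathcal U\to\Delta(\mathbb A)$. Round $n$ produces the example $(u_n,y_n)=(\phi(s^n),\pi^*(s^n))$ and the loss $g_n(x)=1-x(y_n\mid u_n)$. By Lemma 1 and the regret bound,

$$
N\Big(F(\hat\pi,\hat\pi)-\inf_hF(\hat\pi,h)\Big)\le M+\mathrm{Reg}_N+Y,
$$

where

$$
M=\sum_n\big(f_n(x_n)-g_n(x_n)\big),\qquad Y=\sup_{h\in\Pi}\sum_n\big(g_n(h)-f_n(h)\big).
$$

We bound $Y$ by a form of sequential symmetrization (Rakhlin et al., 2015). In round $n$, draw a conditionally independent copy $(u_n',y_n')$ of the example and an independent uniform $U_n\in\mathbb Z_A$. Neither affects the algorithm. Set

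$$
(\tilde u_n,\tilde y_n)=\begin{cases}(u_n',y_n'),&U_n=0,\\(u_n,\,y_n+U_n),&U_n\ne0.\end{cases}
$$

Conditionally on the algorithm's entire run, for every $h\in\Pi$,

$$
\Pr\big(h(\tilde u_n)=\tilde y_n\mid\text{run}\big)=\frac{1-f_n(h)+g_n(h)}A .
$$

Feed the new examples to a second copy of the online learner, with predictions $\tilde x_n$. Define $\tilde M=\sum_n\big(\tilde x_n(\tilde y_n\mid\tilde u_n)-1/A\big)$. Its regret bound gives

$$
\sum_n\big(\mathbf 1\{h(\tilde u_n)=\tilde y_n\}-1/A\big)\le\mathrm{Reg}_N+\tilde M\qquad\text{for every }h\in\Pi .
$$

Taking conditional expectations and then the supremum over $h$ yields

$$
Y\le A\big(\mathrm{Reg}_N+\mathbb E[\tilde M\mid\text{run}]\big).
$$

Given everything before round $n$, the label $\tilde y_n$ is uniform and independent of $\tilde u_n$. Thus $M$ and $\tilde M$ are sums of martingale differences, each lying in an interval of length one. Both have mean zero, which proves the bound in expectation.

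Both also have moment generating function at most $e^{N\beta^2/8}$ at every $\beta$. By Jensen's inequality, so does $\mathbb E[\tilde M\mid\text{run}]$. Hence each of $M$ and $\mathbb E[\tilde M\mid\text{run}]$ exceeds $\sqrt{N\ln(2/\delta)/2}$ with probability at most $\delta/2$. A union bound completes the proof. ∎
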